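# The Smallest Evaluative Advantage of Novel Alternatives: A Sharp Floor and the Cost of Approaching It

Claude

*Autonomous unpublished manuscript*

Running Head: A Floor for the Novelty Advantage

## ABSTRACT

Adaptive sampling can lead people to rate a new alternative above an equally good old one. Could better information processing remove this advantage? We consider $K\ge2$ old alternatives and an entrant, all with the same payoff density, and a learner who always samples the alternative she rates highest. Each estimate starts at one random payoff, changes only when its alternative is sampled, and is otherwise an arbitrary function of that alternative's payoffs. If estimates converge to the median payoff, a late entrant is rated above a given old alternative with limiting probability at least $5/8-1/(K(K+1)2^{K+1})$. This floor is sharp. Among rules that converge to the median and come within $\varepsilon$ of the floor under every density, the least total squared percentile error over $\varepsilon^{-2}$ observations is $(1/6+o(1))\log^2(1/\varepsilon)$. An explicit rule achieves this. We also find the exact floor, averaged over entry times, for logistic choice in the limit of high sensitivity.

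Keywords: Learning, Novelty, Information Sampling, Debiasing, Lower Bounds.

## INTRODUCTION

Would a sufficiently careful learner still favor the new? People stop sampling alternatives that disappoint them, so their low estimates go uncorrected (Denrell & March, 2001; Denrell, 2005). Le Mens, Kareev and Avrahami (2016) pointed out that an entrant has not yet suffered from this asymmetry. Their theorem states that, when estimates equal the last observed payoff, the entrant is rated above an identical old alternative with probability at least one half. They studied weighted averages by simulation, found the advantage in human judgments, and related it to people's limited ability to correct for biased samples. This leaves open how much of the advantage any learner could correct.

Two lines of work bear on the question. The first establishes biases for particular kinds of learner, including averagers (Nie, Tian, Taylor, & Zou, 2018; Shin, Ramdas, & Rinaldo, 2019) and Bayesians (Le Mens & Denrell, 2011; Denrell, 2024). The second studies remedies. Haupt and Narayanan (2022) show that reweighting or optimism can remove the risk aversion of a learner who also explores at random. Closest to our approach, Banihashem, Hajiaghayi, Shin and Slivkins (2023) bound the probability of abandoning the better alternative for all myopic learners whose estimates lie in specified confidence intervals, and show that optimists essentially match their bound. None of these papers determines the least novelty advantage over updating rules.

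In this paper, we determine it for greedy choice among alternatives with a common payoff density. We keep two assumptions of Le Mens et al.: an estimate starts at a random payoff, and it stays fixed while its alternative is not sampled. We allow any method of turning an alternative's payoffs into an estimate. For methods that converge to the median, the long-run probability of favoring the entrant has a floor of $29/48$ with two old alternatives. The floor rises to $5/8$ as their number grows.

We then ask what it costs to approach this floor. A learner who guarantees a result close to it under every payoff density must hold on to favorable first impressions well after the data have spoken against them. We find the best possible learning curve under this guarantee, including its leading constant.

We first establish the floor. Then we prove the lower bound on estimation error and give a rule that matches it. Finally, we treat logistic choice with high sensitivity.

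## THE QUALITY ESTIMATION MODEL – A SHARP FLOOR

An individual chooses one of $K\ge2$ old alternatives in each period. At the beginning of period $\tau$, a new alternative, Alt. $N$, appears. We compare its estimate with that of Alt. 1.

### Model [METHODS]

**Payoff Distributions**

All alternatives have the same payoff distribution function $F$. Throughout the paper, $F$ ranges over distributions on $\mathbb R$ that have a density. The successive payoffs $X_{k,1},X_{k,2},\dots$ of Alt. $k$ are independent draws from $F$, and are independent across alternatives. We call $F(q)$ the *percentile* of an estimate $q$.

**Initial Quality Estimates**

The initial estimate of Alt. $k$, or *first impression*, is the free observation $X_{k,1}$. Likewise, the estimate $Q_N$ of the entrant is one independent draw from $F$.

**Estimate Updating**

A *rule* is a sequence of measurable real-valued functions $g_n$. After $n$ observations of Alt. $k$, its estimate is
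$$G_{k,n}=g_n(X_{k,1},\dots,X_{k,n},\xi_k),\qquad G_{k,1}=X_{k,1}.$$
The $\xi_k$ are independent uniform random numbers, independent of the payoffs, which allow the rule to randomize. We omit $k$ when discussing a single payoff sequence. The estimate held at the beginning of period $t$ is $Q_{k,t}=G_{k,n}$, where $n-1$ is the number of earlier selections of Alt. $k$.

A rule *settles at* $u\in(0,1)$ under $F$ if $F(G_n)\to u$ almost surely. It is *consistent* if it settles at $1/2$ under every $F$. The sample median is consistent. The sample mean settles at $1/2$ under every symmetric $F$ with a finite mean.

**Sampling Rule**

Choice is *greedy*: the individual selects an alternative with the highest estimate, breaking ties uniformly at random. This is the case $s=\infty$ in the simulations of Le Mens et al.

### Main Formal Result [RESULTS]

Let $\pi_\tau=P[Q_N>Q_{1,\tau}]$, and define
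$$p_K(u)=\frac12+\frac{(1-u)^2}{2}-\frac{u^{K+1}}{K(K+1)},\qquad p_K=p_K(1/2)=\frac58-\frac1{K(K+1)2^{K+1}}.$$

**Theorem 1:** *Assume greedy choice, and let $u\in(0,1)$.*

*(a) For every rule, every $F$ and every $\tau$,*
$$\pi_\tau\ \ge\ p_K(u)-E\Big[\big(\max_kF(Q_{k,\tau})-u\big)^+\Big].$$

*(b) If the rule settles at $u$ under $F$, then $\pi_\infty=\lim_\tau\pi_\tau$ exists and $\pi_\infty\ge p_K(u)$.*

*(c) For every $\delta>0$, there is a rule that settles at $u$ and has $\pi_\infty\le p_K(u)+\delta$ under every $F$.*

**Proof:** See the Supplemental Material.

### Discussion

For consistent rules, the floor is $p_2\approx0.604$ with two old alternatives and $p_3\approx0.620$ with three. The reason is that greedy choice only ever revises the highest estimate. None of the other $K-1$ positions in the ranking can rise, while learning brings the top position to the median. Part (a) shows that, at any finite time, a learner can be below $p_K$ only by sometimes rating her favorite above the median.

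A rule that settles at another percentile $u$ would give a limit of $1-u$ if all alternatives were sampled in turn. Greedy choice raises this limit by at least $p_K(u)-(1-u)\ge u^2/3$. Last-payoff updating and constant-weight averaging do not settle, so only part (a) applies to them.

A similar argument covers the payoffs in the task of Le Mens et al., which are uniform on $[0,130]$ for Alt. 1 and on $[62,68]$ for Alt. 2. Suppose choice is greedy, and estimates stay within the range of observed payoffs and converge to 65 with continued sampling. A first impression of Alt. 1 below 62 is never revised, and its limiting estimate never exceeds 65. Hence $\pi_\infty\ge\frac12+\frac12\cdot\frac{62}{130}\cdot\frac{68}{130}>0.624$.

## THE QUALITY ESTIMATION MODEL – THE COST OF APPROACHING THE FLOOR

The rule used to prove Theorem 1(c) ignores new payoffs for a long time. We now determine how much accuracy really has to be given up.

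### Model [METHODS]

**Guarantee and Accuracy**

Choice remains greedy. An *$\varepsilon$-rule* is a consistent rule with $\pi_\infty\le p_K+\varepsilon$ under every $F$. The guarantee covers every $F$ because the learner does not know the payoff distribution.

We measure the error of a rule that has been supplied with $n$ observations by
$$R_n=E\big[(F(G_n)-1/2)^2\big].$$
The sample median has $R_n=1/(4n)+O(n^{-2})$. Logarithms are natural, and constants in $O(\cdot)$ depend only on $K$. Put
$$L=\log\frac1\varepsilon,\qquad \Lambda_n=\max\Big\{\log\frac1{\varepsilon n},\ \frac14\log\frac1{\varepsilon^2n}\Big\}.$$
For $1\le n\le\varepsilon^{-2}$, we have $0\le\Lambda_n\le L$.

**An Asymmetric Rule**

Let $H=L+5\log L$. For real $x\ge1$ and integer $n\ge1$, define
$$\lambda(x)=\max\Big\{H-\log x,\ \frac H2-\frac{\log x}4,\ 1\Big\},\qquad r_n=\Big\lfloor\frac n2+\sqrt{\frac{n\lambda(n)}2}\Big\rfloor+1.$$
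Write $X_{r:n}$ for the $r$th smallest of the first $n$ payoffs, with $X_{r:n}=+\infty$ if $r>n$. The *asymmetric rule* is
$$G_n=\min\Big\{\max\big\{X_1,\ X_{\lceil n/2\rceil:n}\big\},\ X_{r_n:n}\Big\}.$$
It moves above the first impression as soon as the sample median does. It moves below the first impression only when an upper confidence bound for the median does.

### Lower Bound and Matching Rule [RESULTS]

**Theorem 2:** *Assume greedy choice.*

*(a) No consistent rule has $\pi_\infty=p_K$ under every $F$.*

*(b) For sufficiently small $\varepsilon$, every $\varepsilon$-rule, every $F$ and every $n$ with $L^2\le n\le\varepsilon^{-2}$,*
$$nR_n\ \ge\ \Lambda_n/4-O(L^{2/3}).$$
*If also $\Lambda_n>L^{2/3}$, then with $\kappa_n=\sqrt{(\Lambda_n-L^{2/3})/(2n)}$,*
$$P\big[F(G_i)>1/2+\kappa_n\text{ for all }i\le n\big]\ \ge\ 1/2-O(L^{-1/3}).\tag{1}$$

**Theorem 3:** *Assume greedy choice. For sufficiently small $\varepsilon$, the asymmetric rule is an $\varepsilon$-rule. Under every $F$ and for all $n\le\varepsilon^{-2}$, it satisfies*
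$$nR_n\ \le\ \Lambda_n/4+O(L^{1/2}).$$

**Corollary 4:** *Under every $F$, as $\varepsilon\to0$,*
$$\inf_{\varepsilon\text{-rules}}\ \sum_{n\le\varepsilon^{-2}}R_n\ =\ \frac16L^2+O(L^{5/3}).$$

**Proofs:** See the Supplemental Material.

### Discussion

For the sample median, the corresponding total error is $L/2+O(1)$. The guarantee therefore multiplies the total error by about $L/3$. This cost is paid under each payoff distribution, and its leading term does not depend on $K$.

Inequality (1) identifies the form of the error. Nearly every learner whose first impression is above the median keeps her estimate more than $\kappa_n$ above the median, in percentile terms, throughout her first $n$ observations. An alternative has at most $n$ observations at the beginning of period $n$, so this also describes the estimates held during the task. A learner can guarantee a result near the floor only by being optimistic in this way.

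The two terms in $\Lambda_n$ come from two hazards. First, a falling estimate may cross the median and be abandoned a little below it, at a loss of order $1/n$. Second, two falling estimates may both dip below the median, so that one is abandoned at a depth of order $n^{-1/2}$. If a dip has probability $\beta$, these hazards require $\beta/n\lesssim\varepsilon$ and $\beta^2/\sqrt n\lesssim\varepsilon$. The first constraint binds up to $n=\varepsilon^{-2/3}$ and the second binds afterward. Theorem 3 shows that no other hazard matters to leading order.

## THE QUALITY ESTIMATION MODEL – LOGISTIC CHOICE

### Model [METHODS]

Suppose now that Alt. $k$ is selected with probability proportional to $e^{sQ_{k,t}}$, and that $F$ has a unique median $m$. The entrant appears in an independent period drawn uniformly from $\{1,\dots,\tau\}$. It is rated above Alt. 1 with probability $\bar\pi=\tau^{-1}\sum_{t\le\tau}\pi_t$.

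### The Floor at Long Horizons [RESULTS]

Define
$$q_K(v)=\frac12+\frac{v(1-v)}2-\frac{v^K}{2K}+\frac{v^{K+1}}{K+1}.$$

**Theorem 5:** *Fix $F$ with unique median $m$. Let $s\to\infty$ and $\tau\to\infty$ with $(\log\tau)/s\to\gamma\in[0,\infty)$. Every fixed rule that settles at $1/2$ under $F$ satisfies*
$$\liminf\bar\pi\ \ge\ q_K(F(m-\gamma)).$$
*For every $\delta>0$, some fixed consistent rule satisfies $\limsup\bar\pi\le q_K(F(m-\gamma))+\delta$.*

**Proof:** See the Supplemental Material.

### Discussion

Since $q_K(1/2)=p_K$, the greedy floor holds at all long horizons that are subexponential in $s$. At a horizon of about $e^{\gamma s}$, occasional exploration can repair first impressions that lie within $\gamma$ of the median. The floor remains strictly above one half whenever lower payoffs have positive probability.

## GENERAL DISCUSSION AND CONCLUSION

In the environments studied here, a preference for the new need not reveal a failure to correct for sampling bias. A greedy learner whose estimates converge to the median favors a late entrant more than 60% of the time, however she processes her payoffs. Guaranteeing a result near this minimum requires a specific and quantifiable optimism.

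The assumptions indicate which remedies remain. We exclude estimates that drift upward while an alternative is neglected, as under a time-dependent optimism bonus. We also exclude a special penalty for entrants. Sustained exploration is another remedy: if every alternative is sampled infinitely often, a consistent rule gives $\pi_\infty=1/2$.

Our sharp constants concern old alternatives with a common payoff distribution. Apart from Theorem 1(a), they concern long horizons and greedy or highly sensitive choice, so they are not predictions for an eleven-period experiment. We have not determined the floor when the old alternatives differ in quality.

## REFERENCES

Banihashem, K., Hajiaghayi, M., Shin, S., & Slivkins, A. (2023). *Bandit social learning: Exploration under myopic behavior.* arXiv:2302.07425.

Darling, D. A., & Robbins, H. (1967). Confidence sequences for mean, variance, and median. *Proceedings of the National Academy of Sciences, 58*, 66–68.

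Denrell, J. (2005). Why most people disapprove of me: Experience sampling in impression formation. *Psychological Review, 112*, 951–978.

Denrell, J. (2024). *Adaptive sampling policies imply biased beliefs: A generalization of the hot stove effect.* arXiv:2404.02591.

Denrell, J., & March, J. G. (2001). Adaptation as information restriction: The hot stove effect. *Organization Science, 12*, 523–538.

Haupt, A., & Narayanan, A. (2022). *Risk preferences of learning algorithms.* arXiv:2205.04619.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association, 58*, 13–30.

Lai, T. L. (1987). Adaptive treatment allocation and the multi-armed bandit problem. *Annals of Statistics, 15*, 1091–1114.

Lai, T. L., & Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics, 6*, 4–22.

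Le Mens, G., & Denrell, J. (2011). Rational learning and information sampling: On the "naivety" assumption in sampling explanations of judgment biases. *Psychological Review, 118*, 379–392.

Le Mens, G., Kareev, Y., & Avrahami, J. (2016). The evaluative advantage of novel alternatives: An information-sampling account. *Psychological Science, 27*, 161–168. (We refer to the manuscript of March 11, 2015.)

Nie, X., Tian, X., Taylor, J., & Zou, J. (2018). Why adaptively collected data have negative bias and how to correct for it. *Proceedings of AISTATS.* arXiv:1708.01977.

Shin, J., Ramdas, A., & Rinaldo, A. (2019). Are sample means in multi-armed bandits positively or negatively biased? *Advances in Neural Information Processing Systems, 32.* arXiv:1905.11397.

Weber, R. (1992). On the Gittins index for multiarmed bandits. *Annals of Applied Probability, 2*, 1024–1033.

## SUPPLEMENTAL MATERIAL: PROOF OF THEOREM 1

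Write $U_{k,t}=F(Q_{k,t})$. A superscript $(j)$ denotes the $j$th largest value among the $K$ old alternatives. The initial percentiles $U_{k,1}$ are independent and uniform on $(0,1)$. By the independence of $Q_N$ and symmetry among the old alternatives,
$$K(1-\pi_t)=E\sum_kU_{k,t}.\tag{2}$$

**Lemma 6:** *In any period in which a highest-rated alternative is selected, $Q^{(j)}_{t+1}\le Q^{(j)}_t$ for all $j\ge2$. Under greedy choice with a rule that settles at $u$, the limits $U_{k,\infty}$ exist and $\max_kU_{k,\infty}=u$ almost surely.*

**Proof:** The estimates $Q_t^{(j)},\dots,Q_t^{(K)}$ are unchanged in such a period. At least $K-j+1$ estimates therefore remain at most $Q_t^{(j)}$, which proves the first claim.

The percentile of an alternative selected finitely often is eventually constant. That of an alternative selected infinitely often tends to $u$. At least one alternative is of the second kind, and it has the highest percentile whenever it is selected. The largest limit is therefore $u$. *QED.*

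Define
$$S_u=u+\sum_{j\ge2}\min\{U_1^{(j)},u\}=\sum_k\min\{U_{k,1},u\}+(u-U_1^{(1)})^+.$$
Then
$$ES_u=K\Big(u-\frac{u^2}2\Big)+\int_0^ux^K\,dx=K(1-p_K(u)).\tag{3}$$

**Parts (a) and (b).** Lemma 6 gives
$$\sum_kU_{k,\tau}\le\sum_j\min\{U_\tau^{(j)},u\}+K(U_\tau^{(1)}-u)^+\le S_u+K(U_\tau^{(1)}-u)^+.\tag{4}$$
Taking expectations and using (2) and (3) proves (a). Lemma 6 and bounded convergence then give (b).

**Part (c).** Let $G_n=X_1$ for $n<n_0$, and $G_n=X_{\lceil un\rceil:n}$ for $n\ge n_0$. The percentiles of these sample quantiles converge to $u$ almost surely, and their joint law does not depend on $F$. Choose $n_0$ so that, with probability at least $1-\delta/2$, we have $F(G_{k,n})\ge u-\delta/2$ for all $k$ and all $n\ge n_0$.

On this event, $U_{k,\infty}\ge\min\{U_{k,1},u\}-\delta/2$ for every $k$. The initial favorite is almost surely unique and is selected until it has $n_0$ observations, so its limiting percentile is at least $u-\delta/2$. Thus $\sum_kU_{k,\infty}\ge S_u-K\delta/2$ on the event. Since $S_u\le K$, we obtain $E\sum_kU_{k,\infty}\ge ES_u-K\delta$. Equations (2) and (3) finish the proof. *QED.*

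## SUPPLEMENTAL MATERIAL: PROOF OF THEOREM 2

We center the percentiles by writing $V_{k,n}=F(G_{k,n})-1/2$ and $W_{k,t}=U_{k,t}-1/2$. Thus $V$ is indexed by observations and $W$ by periods.

Let $T_t$ be the sum of the $K-1$ lowest values of $W_{k,t}$. By Lemma 6, $T_t$ is nonincreasing, and for a consistent rule $T_\infty=\sum_kW_{k,\infty}$. Define the *loss*
$$\ell=\sum_{j\ge2}\min\{W_1^{(j)},0\}-T_\infty=S_{1/2}-\sum_kU_{k,\infty}.$$
Equations (2)–(4) give
$$\ell\ge0,\qquad E\ell=K(\pi_\infty-p_K).\tag{5}$$

For a single payoff sequence, let $\sigma$ be the first $n$ with $V_n\le0$. Set $\Delta=-V_\sigma$ if $1<\sigma<\infty$, and $\Delta=0$ otherwise. Also put
$$\beta(y)=P[V_1>0\text{ and }V_n\le-y\text{ for some }n],\qquad c=K4^K.$$

**Lemma 7:** *If a consistent rule has $\pi_\infty\le p_K+\varepsilon$ under $F$, then under that $F$,*
$$E\Delta\le c\varepsilon\qquad\text{and}\qquad y\,\beta(y)^2\le c\varepsilon\quad\text{for }0<y\le1/4.$$

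**Proof:** Suppose Alts. 1 and 2 start with positive centered percentiles and all other alternatives start with negative ones. Then $\ell=\sum_{k\ge3}W_{k,1}-T_\infty$. If Alt. 1 or Alt. 2 reaches a value at most $-y$ before any other alternative has been selected, then at that time $T_t\le-y+\sum_{k\ge3}W_{k,1}$. Hence $\ell\ge y$.

For the first inequality, suppose that the sequence of Alt. 1 has $1<\sigma<\infty$. Independently, with probability $2^{-(K-1)}$, Alt. 2 starts positive and the rest start negative. Alt. 1 must reach $\sigma$ observations, since otherwise its limit would be positive, contrary to Lemma 6. Until then its value is positive, so Alts. $3,\dots,K$ are not selected. Thus $\ell\ge\Delta$ on this event, and $E\ell\ge2^{-(K-1)}E\Delta$.

For the second inequality, suppose that the sequences of Alts. 1 and 2 both lie in the event defining $\beta(y)$ and that all other alternatives start below $-1/4$. This has probability $4^{-(K-2)}\beta(y)^2$. While Alts. 1 and 2 are both above $-y$, only they are selected. This cannot last forever, because one of them would be selected infinitely often and would reach a value at most $-y$. Hence $\ell\ge y$ on this event.

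Both inequalities now follow from (5). *QED.*

We next transfer these constraints between payoff distributions. The transfer uses the change-of-measure method of Lai and Robbins (1985).

**Lemma 8:** *Suppose a consistent rule has $\pi_\infty\le p_K+\varepsilon$ under every payoff distribution, where $\varepsilon\ge0$. Fix $F$ with density $f$, and fix $n$ and $\kappa\ge0$ with $\kappa+2/\sqrt n\le1/4$. There is a point $z$ such that $u=F(z)$ satisfies*
$$\tfrac12+\kappa+n^{-1/2}\le u\le\tfrac12+\kappa+2n^{-1/2}$$
*and the following holds. Let $F'$ have density $f/(2u)$ below $z$ and $f/(2(1-u))$ above $z$, and let $P'$ denote probability when payoffs follow $F'$. Then the event*
$$A=\Big\{X_1>z,\ \min_{i\le n}F(G_i)\le\tfrac12+\kappa\Big\}$$
*satisfies $P'[A]\le8c\min\{\varepsilon n,\ \varepsilon^{1/2}n^{1/4}\}$.*

**Proof:** There are uncountably many $z$ with $F(z)$ in the stated range. Choose one that is not an atom of any of $G_1,\dots,G_n$ under $F$. Since $F$ and $F'$ are equivalent, it is not an atom under $F'$ either. Note that $F'(z)=1/2$.

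If $F(x)\le1/2+\kappa$, then $x<z$ and $F'(x)=F(x)/(2u)\le1/2-1/(2\sqrt n)$. Also, $X_1>z$ implies $F'(X_1)>1/2$ almost surely. Applying the second inequality of Lemma 7 to $F'$, with $y=1/(2\sqrt n)$, gives
$$P'[A]\le(2c\varepsilon\sqrt n)^{1/2}\le8c\,\varepsilon^{1/2}n^{1/4}.$$

For the other bound, take $h>0$. Let $F''$ be the mixture that gives weight $1-1/n$ to $F'$ and weight $1/n$ to the uniform distribution on $[z-h,z+h]$. Below this interval, $F''\le1/2-1/(2n)$. Above it, $F''\ge1/2+1/(2n)$.

Let $A_h$ be the event that $A$ occurs and none of $G_1,\dots,G_n$ lies in the interval. On $A_h$, the estimates start above the interval and jump below it by observation $n$. Computed under $F''$, therefore, $\Delta\ge1/(2n)$ on $A_h$. The event depends only on $\xi$ and the first $n$ payoffs, so
$$P''[A_h]\ge(1-1/n)^nP'[A_h]\ge P'[A_h]/4.$$
The first inequality of Lemma 7, applied to $F''$, yields $P'[A_h]\le8c\varepsilon n$. By the choice of $z$, $P'[A_h]\to P'[A]$ as $h\to0$. *QED.*

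**Part (a).** Suppose such a rule exists. Apply Lemma 8 with $\varepsilon=0$, $\kappa=1/8$ and any $n\ge256$. It gives $P'[A]=0$, and hence $P[A]=0$. Since $u\le3/4$,
$$P[F(X_1)>3/4,\ F(G_n)\le5/8]=0.$$
Consistency implies that this probability tends to $1/4$, a contradiction.

**Part (b).** If $\Lambda_n\le L^{2/3}$, the bound on $R_n$ is trivial. Otherwise, apply Lemma 8 with $\kappa=\kappa_n$. This is allowed for large $L$ because $n\ge L^2$ and $\Lambda_n\le L$. It gives $P'[A]\le8ce^{-\Lambda_n}$.

Put $y=u-1/2$. Then $y^2=O(1/L)$, $ny^2=O(L)$, and
$$2ny^2\le2n\big(\kappa_n+2/\sqrt n\big)^2\le\Lambda_n-L^{2/3}+O(L^{1/2}).$$
Let $Z=\log(dP/dP')$ for the first $n$ payoffs. Under $P$, it is a sum of $n$ independent terms. Each equals $\log(1+2y)$ with probability $1/2+y$ and $\log(1-2y)$ otherwise. Taylor expansion gives
$$EZ=2ny^2+O(ny^4)\le\Lambda_n-L^{2/3}+O(L^{1/2}),\qquad \operatorname{Var}Z=O(ny^2)=O(L).$$
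Set $a=\Lambda_n-L^{2/3}/2$. By Chebyshev's inequality,
$$P[A]\le P[Z>a]+e^aP'[A]\le O(L^{-1/3})+8ce^{-L^{2/3}/2}=O(L^{-1/3}).$$
The probability in (1) is at least $P[X_1>z]-P[A]=1/2-y-P[A]$, which proves (1). Finally,
$$nR_n\ge n\kappa_n^2\big(1/2-O(L^{-1/3})\big)\ge\Lambda_n/4-O(L^{2/3}).$$
*QED.*

## SUPPLEMENTAL MATERIAL: PROOFS OF THEOREM 3 AND COROLLARY 4

Sequential confidence bounds for the median go back to Darling and Robbins (1967), and margins with a logarithmic factor that decreases with the sample size appear in Lai (1987). Our use of running minima to follow a highest-index policy is in the spirit of Weber (1992).

We use the maximal form of Hoeffding's (1963) inequality: if $B_n$ counts the successes in the first $n$ of a sequence of independent trials, then for $a>0$ and real $x\ge1$,
$$P\Big[\max_{n\le x}(B_n-EB_n)\ge a\Big]\le e^{-2a^2/x}.\tag{6}$$

The asymmetric rule selects an observed payoff using only comparisons, and greedy choice uses only comparisons. We may therefore take payoffs to be uniform on $(-1/2,1/2)$, so that $G_n=V_n$. Let $M_n=X_{\lceil n/2\rceil:n}$ and $Y_n=\min\{X_{r_n:n},1/2\}$. Since $r_n\ge(n+1)/2$,
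$$M_n\le V_n\le Y_n,\qquad V_n\ge\min\{V_1,Y_n\}.\tag{7}$$
Because $r_n/n\to1/2$, both $M_n$ and $Y_n$ tend to zero almost surely. The rule is thus consistent.

Take $\varepsilon$ small enough that $H\ge1$. The function $x\lambda(x)$ is continuous and has piecewise derivative at least $\lambda(x)-1\ge0$. Hence $x\lambda(x)$ and $r_n$ are nondecreasing. Also $r_1\ge2$.

Let $D=-\inf_nY_n\ge0$. Let $\nu(y)$ be the first $n$ with $Y_n<-y$, or infinity if there is none.

**Lemma 9:** *For the asymmetric rule,*
$$E\ell\le K\,E\Big[\frac1{\nu(0)}\Big]+K^3\int_0^{1/2}P[D>y]^2\,dy.$$

**Proof:** Put $a_k=\min\{V_{k,1},0\}$ and $J_k=\inf_nV_{k,n}$. By (7), $J_k=\min\{a_k,-D_k\}$. Define
$$\theta=\max_iJ_i,\qquad\theta_k=\max_{i\ne k}J_i.$$
These numbers are nonpositive. Alt. $k$ is never selected while its value is below $\theta_k$.

Let $\Delta_k$ be the amount by which $Y_{k,n}$ lies below $\theta_k$ at the first $n$ where it is strictly below, and let $\Delta_k=0$ if there is no such $n$. We claim that
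$$W_{k,\infty}\ge\min\{a_k,\theta_k\}-\Delta_k.\tag{8}$$
If $V_{k,1}<\theta_k$, the alternative is never selected and (8) holds. Otherwise, (7) shows that $V_{k,n}\ge\theta_k$ before that first crossing and that $V_{k,n}=Y_{k,n}$ at the crossing. If the alternative reaches the crossing, it is never selected again. This proves (8).

Let $w$ be an alternative selected infinitely often, so that $W_{w,\infty}=0$. It is selected at each of its successive values, so $J_w\ge\theta_w$. Consequently $J_w=\theta$, and $\theta_k=\theta$ for $k\ne w$. Since $a^{(1)}\ge a_w\ge\theta$,
$$\sum_{k\ne w}\min\{a_k,\theta\}=\sum_{j\ge2}\min\{a^{(j)},\theta\}.$$
Summing (8) over $k\ne w$ gives
$$\ell\le(K-1)(a^{(2)}-\theta)^++\sum_k\Delta_k.\tag{9}$$

If $a^{(2)}>\theta$, two distinct alternatives $i$ and $k$ have $a_i,a_k>\theta$. Since $J_i,J_k\le\theta$, both $D_i$ and $D_k$ are at least $-\theta$, which is at least $a^{(2)}-\theta$. Thus
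$$(a^{(2)}-\theta)^+\le\sum_{i<k}\min\{D_i,D_k\}.$$
By independence, each summand has expectation $\int_0^{1/2}P[D>y]^2dy$.

It remains to bound $E\Delta_k$. The threshold $\theta_k$ is independent of the payoffs of Alt. $k$, so we may condition on $\theta_k=-y$. Let $B_n$ count the payoffs below $-y$ among the first $n$. Then $\nu=\nu(y)$ is the first $n$ with $B_n\ge r_n$. If $\nu$ is finite, then $\nu\ge2$ and
$$r_\nu\le B_\nu\le B_{\nu-1}+1\le r_{\nu-1}\le r_\nu.$$
So $Y_\nu$ is the largest of exactly $r_\nu$ payoffs below $-y$.

Condition further on which payoffs fall below $-y$. This determines $\nu$, and leaves those payoffs independent and uniform on an interval of length at most $1/2$. The conditional mean of $\Delta_k$ is therefore at most $1/(2(r_\nu+1))\le1/\nu$. Since $\nu(y)\ge\nu(0)$, we get $E\Delta_k\le E[1/\nu(0)]$. Taking expectations in (9) proves the lemma. *QED.*

**Lemma 10:** *For the asymmetric rule, $E\ell=O(H^4e^{-H})$.*

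**Proof:** Let $x_j=(1+1/H)^j$ for $j\ge0$. Fix $y\in[0,1/2]$ and define $B_n$ as above. If $Y_n<-y$ for some $n\in[x_j,x_{j+1})$, then
$$B_n-EB_n\ge ny+\sqrt{n\lambda(n)/2}\ge x_jy+\sqrt{x_j\lambda(x_j)/2}.$$
By (6) and $\lambda\le H$, the probability of this is at most
$$\exp\Big(-\frac{2x_jy^2+\lambda(x_j)}{1+1/H}\Big)\le\exp\big(1-\lambda(x_j)-x_jy^2\big).\tag{10}$$
Taking $y=0$ gives
$$E\frac1{\nu(0)}\le e\sum_j\frac{e^{-\lambda(x_j)}}{x_j}\le e\sum_j\min\{e^{-H},x_j^{-1}\}=O(H^2e^{-H}).$$
Next, $P[D>y]$ is at most the sum of (10) over $j$. Minkowski's inequality and $\int_0^\infty e^{-2xy^2}dy\le x^{-1/2}$ give
$$\Big(\int_0^{1/2}P[D>y]^2dy\Big)^{1/2}\le e\sum_j\frac{e^{-\lambda(x_j)}}{x_j^{1/4}}\le e\sum_j\min\{e^{-H/2},x_j^{-1/4}\}=O(H^2e^{-H/2}).$$
In each final sum, the constant attains the minimum for $O(H^2)$ indices. The remaining geometric series is $O(H)$ times that constant. Lemma 9 completes the proof. *QED.*

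**Proof of Theorem 3:** We have $e^{-H}=\varepsilon L^{-5}$. Lemma 10 and (5) give $\pi_\infty-p_K=O(\varepsilon/L)$ under every $F$. The rule is therefore an $\varepsilon$-rule for small $\varepsilon$.

If $V_1\le0$, then $M_n\le V_n\le\max\{M_n,0\}$. Together with (7), this gives
$$|V_n|\le|M_n|+|Y_n-EY_n|+|EY_n|\,\mathbf 1\{V_1>0\}.$$
The $r$th smallest of $n$ uniform payoffs has mean $r/(n+1)-1/2$ and variance at most $1/(4n)$. Thus the first two terms have $L^2$ norm $O(n^{-1/2})$, and
$$0\le EY_n\le\sqrt{\lambda(n)/(2n)}+1/n.$$
These bounds also hold when $r_n>n$, because then $Y_n=1/2\le\sqrt{\lambda(n)/(2n)}$. Since $P[V_1>0]=1/2$, Minkowski's inequality yields
$$\sqrt{nR_n}\le\tfrac12\sqrt{\lambda(n)}+O(1).$$
For $n\le\varepsilon^{-2}$, we have $\lambda(n)\le\Lambda_n+5\log L+1$. Squaring proves the bound. *QED.*

**Proof of Corollary 4:** The sequence $\Lambda_n/n$ is nonincreasing for $n\le\varepsilon^{-2}$. Comparison with an integral gives
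$$\sum_{n\le\varepsilon^{-2}}\frac{\Lambda_n}n=\int_0^{2L/3}(L-x)\,dx+\int_{2L/3}^{2L}\Big(\frac L2-\frac x4\Big)dx+O(L)=\frac23L^2+O(L).$$
The terms with $n<L^2$ contribute $O(L\log L)$. Divide the bounds of Theorems 2 and 3 by $n$ and sum, using $\sum_{n\le\varepsilon^{-2}}1/n=O(L)$. *QED.*

## SUPPLEMENTAL MATERIAL: PROOF OF THEOREM 5

Equation (2) remains valid under logistic choice. For $x\le m$, let $\phi_x(q)=F(q)$ if $q<x$, and $\phi_x(q)=1/2$ otherwise. Define
$$S(x)=\tfrac12+\sum_{j\ge2}\phi_x(Q_1^{(j)})=\sum_k\phi_x(Q_{k,1})+\tfrac12-\phi_x(Q_1^{(1)}).$$
With $v=F(x)$,
$$ES(x)=K\Big(\frac{v^2}2+\frac{1-v}2\Big)+\int_0^v\Big(\frac12-y\Big)Ky^{K-1}dy=K(1-q_K(v)).\tag{11}$$

Because the median is unique, $G_n\to m$ almost surely. Fix $\eta>0$ and choose $n_0$ so that the event
$$\mathcal E=\{|G_{k,n}-m|\le\eta\text{ for all }k\text{ and all }n\ge n_0\}$$
has probability at least $1-\eta$. Call an alternative *young* while it has fewer than $n_0$ observations. Put $t_0=Kn_0$, and let $t$ be the random entry period. We use two observations.

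First, with probability tending to one, every choice before $t_0$ is of a highest-rated alternative. Indeed, given the sequences $G_{k,n}$, only finitely many estimates can occur by then. Their nonzero differences are at least some $d>0$, so any other choice has conditional probability at most $t_0Ke^{-sd}$. Dominated convergence proves the claim.

Second, the expected number of periods in which a young alternative is rated highest is at most $K^2n_0$. In each such period it is selected with probability at least $1/K$, and young alternatives can be selected at most $Kn_0$ times in total. On $\mathcal E$, an estimate above $m+\eta$ must belong to a young alternative. Hence the probability that $\mathcal E$ occurs and $Q_t^{(1)}>m+\eta$ tends to zero.

**Lower bound.** Let $x=m-\gamma-2\eta$. By period $t_0$, some alternative is no longer young. On $\mathcal E$, the highest estimate is at least $m-\eta$ from then on. The probability of selecting, in any of the first $\tau$ periods, an alternative rated more than $\gamma+\eta$ below the highest is at most $\tau Ke^{-s(\gamma+\eta)}$, which tends to zero.

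Outside an event of probability $\eta+o(1)$, therefore, $t\ge t_0$ and every estimate that is below $x$ in period $t_0$ stays fixed through period $t$. Applying Lemma 6 before $t_0$, we obtain $Q_t^{(j)}\le Q_1^{(j)}$ for every $j\ge2$ with $Q_1^{(j)}<x$. By the second observation, all other estimates are at most $m+\eta$. Thus
$$\sum_kU_{k,t}\le S(x)+K\big(F(m+\eta)-\tfrac12\big).$$
By (2) and (11),
$$\liminf\bar\pi\ge q_K(F(m-\gamma-2\eta))-\big(F(m+\eta)-\tfrac12\big)-\eta.$$
Letting $\eta\to0$ proves the lower bound.

**Sharpness.** Use the rule that keeps the first impression while an alternative is young and takes the sample median afterward. Choose $n_0$ large enough that $P[\mathcal E]\ge1-\eta$. By the first observation, the initial favorite is no longer young at entry, with probability tending to one.

Let $x=\min\{m,m-\gamma+2\eta\}$. Consider a young alternative whose first impression lies in $[x,m)$. In a period in which the highest estimate is at most $m+\eta$, it is selected with probability at least $e^{-s(\gamma-\eta)}/K$. The expected number of such periods before it ceases to be young is therefore at most $Kn_0e^{s(\gamma-\eta)}=o(\tau)$. On $\mathcal E$, an alternative whose first impression is at least $m$ is always rated at least $m-\eta$.

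Combine these facts with the second observation. Outside an event of probability $\eta+o(1)$, the initial favorite and every alternative with first impression at least $x$ are rated at least $m-\eta$ at entry. Every other alternative is rated at least $\min\{Q_{k,1},m-\eta\}$. Hence
$$\sum_kU_{k,t}\ge S(x)-K\big(\tfrac12-F(m-\eta)\big).$$
By (2) and (11),
$$\limsup\bar\pi\le q_K(F(x))+\big(\tfrac12-F(m-\eta)\big)+\eta.$$
For sufficiently small $\eta$, the right side is at most $q_K(F(m-\gamma))+\delta$. *QED.*
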